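# PROTECTIVE LABEL SETS ARE UNIVERSAL FOR CLASSIFICATION WITH PURE LABEL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many applications the features are public and only the labels are sensitive. Recent methods try to improve on randomized response by adapting the noise to the features, by interacting with the clients, or by trusting a curator. We bound how much these choices can improve classification error.

Take any learner that uses $n$ examples and whose output distribution moves by at most $\omega$ in KL divergence per changed label. Every learner with pure label differential privacy is of this kind. Take any randomized label sets that, on each example, miss the true label with probability at most $\Delta$ and contain each wrong label with probability at most $\gamma$, where $\Delta+\gamma<1$. For $\eta\in(0,1]$, we construct a learner that sees only features and sets and uses $O(n+\omega n/(\eta^2\kappa))$ examples, where $\kappa=(1-\Delta-\gamma)^2/(1-\Delta+\gamma)$. On every distribution, its expected error is at most $(1+\eta)/(1-\Delta-\gamma)$ times that of the given learner. The factor is $1+\eta$ when the two probabilities equal $\Delta$ and $\gamma$. There is no additive error, no hypothesis class, and no dependence on the number of labels.

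In particular, one non-interactive mechanism that ignores the features matches every pure $\varepsilon$-local protocol within a factor $1+\eta$, at the same budget, with $O(\max\{1,\varepsilon\}/\eta^2)$ times as many examples. This overhead is optimal for small $\eta$ when the number of labels is unrestricted. The construction takes exponential time.

## 1 INTRODUCTION

Predictive models are often trained on records whose features are already known to the server and whose labels are not. Label differential privacy (label DP) (Chaudhuri & Hsu, 2011) adapts differential privacy (Dwork et al., 2006) to this situation. A method for label DP has two parts: a mechanism that protects the labels, and a learner that uses the protected labels.

The classical mechanisms ignore the features (Warner, 1965; Erlingsson et al., 2014), and later work has treated this as a weakness. Ghazi et al. (2021) adapt the noise to a prior computed from the features and refine that prior in stages. Malek Esmaeili et al. (2021) also study a trusted curator. In ordinary differential privacy, interaction and a curator can each save exponentially many examples (Kasiviswanathan et al., 2011).

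Protective Label Enhancement (PLE) (Anonymous, n.d.) makes the protection depend on the features through a trained model, which hides the true label among the top few labels of a distribution. Its authors cannot compute a privacy budget. They describe the released sets by an *unreliability degree* $\Delta$, the chance of missing the true label, and an *ambiguity degree* $\gamma$, the chance of including a given wrong label. They then argue that empirical risk minimization succeeds when $\Delta+\gamma<1$.

This leaves two questions. 1) Do these two degrees guarantee as much utility as label DP methods have, whatever learner those methods use? 2) How much can be gained by making the noise depend on the features? Worst-case bounds for a hypothesis class cannot settle either question, because a practical learner may exploit augmentations, pretraining or the distribution of the features.

We answer both by a reduction that applies to an arbitrary learner. Our contributions are as follows:

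- We prove that protective label sets are universal. If the two degrees hold on each example, every pure label DP learner can be converted into a learner from the sets (Theorem 1). The sample overhead does not depend on the number of labels or on the error level. The expected error grows by a factor of at most $(1+\eta)/(1-\Delta-\gamma)$, and at most $1+\eta$ when the degrees are exact. The law of the sets may be unknown and may be chosen after seeing the whole sample.
- We deduce that, for $\varepsilon\le1$, three models of pure label DP are equivalent for classification: a curator with budget $\varepsilon^2$, interactive feature-dependent protocols with budget $\varepsilon$, and one fixed feature-independent mechanism with budget $\varepsilon$. Passing between them multiplies the error by at most $1+\eta$ and the sample size by $O(1/\eta^2)$ (Corollary 2).
- We show that removing feature dependence from an $\varepsilon$-local protocol costs a factor $\Theta(\max\{1,\varepsilon\}/\eta^2)$ in examples, in the worst case over learners and label spaces, for $\eta\le1/20$ (Corollary 1 and Theorem 2). We also show that low response accuracy, the privacy measure of PLE, cannot replace a budget in these results.

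The guarantees concern total classification error, and not the excess over the Bayes error. The constants are large and the reduction is not efficient, so the results do not conflict with gains observed in experiments.

## 2 RELATED WORK

**Label DP** Chaudhuri & Hsu (2011) and Beimel et al. (2013b) bound the sample complexity of binary classes with a curator. Ghazi et al. (2021) find the randomizer that maximizes the accuracy of a single response given a prior. The closest result on feature dependence is due to Zhao et al. (2025). For Hölder-smooth class probabilities under margin and density conditions, they show that flipping the bits of the one-hot label is minimax optimal among local randomizers, up to a logarithm of the number of labels. Chua et al. (2026) give tight local bounds for convex optimization, which grow as the square root of the number of labels. These are worst-case results for specific families. Our comparison holds for each learner on each distribution.

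**Partial Labels** The ambiguity degree is due to Cour et al. (2011). Liu & Dietterich (2014) prove learnability when the sets always contain the true label, and PLE adapts their argument to unreliable sets. With two labels and sets of size one, the model is the bounded noise of Massart & Nédélec (2006). All of these analyses use a hypothesis class of finite dimension.

**Reductions Between Learners** Running a learner on invented labels is a known idea. Beimel et al. (2013a) run a pure DP learner about $e^{\varepsilon n}$ times on a fixed input. Hopkins et al. (2022) run a learner on all labelings of an unlabeled sample. Selecting from either list by a union bound gives a sample overhead proportional to the inverse of the target error. We remove this dependence.

Our proof also borrows estimation over nets (Le Cam, 1973; Birgé, 1983), the packing argument for privacy (Hardt & Talwar, 2010), the exponential mechanism (McSherry & Talwar, 2007), and the analysis of Gibbs posteriors (Catoni, 2007). Private priors appear in Dziugaite & Roy (2018). The new step is to build the net from the learner's own cross-validation error and to control it by the learner's privacy (Lemma 2).

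## 3 METHOD

### 3.1 PRELIMINARY

Let $\mathcal X$ be a measurable feature space, $\mathcal Y=\{1,\dots,c\}$ the label space, and $\mathcal D$ any distribution on $\mathcal X\times\mathcal Y$. The error of a classifier is $\mathrm{Err}_{\mathcal D}(h)=\Pr(h(x)\ne y)$. We write $d(u,v)$ for the number of positions where two label vectors differ. Logarithms are natural.

A *learner* $\mathcal A$ with $n$ examples maps $\boldsymbol x\in\mathcal X^n$ and $u\in\mathcal Y^n$ measurably to a distribution $\mathcal A(\boldsymbol x,u)$ over classifiers, with $h(x)$ jointly measurable in $(h,x)$. It includes both the protection and the training. Its expected error on $n$ independent examples from $\mathcal D$ is $\mathrm{Err}_{\mathcal D}(\mathcal A)$.

A learner is *$\varepsilon$-central* if changing one label multiplies the probability of every output event by at most $e^\varepsilon$. In a *local protocol*, all features are public, and each client holds one label and independent coins. The server queries clients adaptively, possibly repeatedly, for finitely many rounds and then computes a classifier. The learner is *$\varepsilon$-local* if the whole transcript satisfies the same inequality. Both notions are pure label DP.

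**Definition 1** *A learner has label cost $\omega$ if, for all $\boldsymbol x,u,v$,*
$$\mathrm{KL}\big(\mathcal A(\boldsymbol x,u)\,\|\,\mathcal A(\boldsymbol x,v)\big)\le\omega\,d(u,v).\tag{1}$$

For $\Delta,\gamma\ge0$ with $\Delta+\gamma<1$, put
$$\mu=1-\Delta-\gamma,\qquad \nu=\frac{\mu}{1-\Delta+\gamma},\qquad \kappa=\mu\nu .$$
All three numbers lie in $(0,1]$.

**Definition 2** *Let $(x_i,y_i)_{i\le m}$ be independent examples from $\mathcal D$, and let $\Omega_1,\dots,\Omega_m\subseteq\mathcal Y$ be random sets. Write $\Pr_i$ for probability conditional on the whole labeled sample and on $\Omega_1,\dots,\Omega_{i-1}$. The sets are $(\Delta,\gamma)$-protective with imbalance $\Lambda\ge1$ if, almost surely, for all $i$ and all $l\ne y_i$,*
$$\Pr\nolimits_i(y_i\notin\Omega_i)\le\Delta,\qquad \Pr\nolimits_i(l\in\Omega_i)\le\gamma,\qquad \Pr\nolimits_i(y_i\in\Omega_i)-\Pr\nolimits_i(l\in\Omega_i)\le\Lambda\mu .$$

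The last condition always holds with $\Lambda=1/\mu$. It holds with $\Lambda=1$ when the first two are equalities. The sets may have any size, memberships within a set may be dependent, and their law may be chosen by a model trained on the sample. Unlike Anonymous (n.d.), we require the unreliability bound on each example and not only on average. We do not claim that a trained PLE network meets this requirement.

The basic example is the *bit-flipping mechanism* $F_\varepsilon$ (Erlingsson et al., 2014). It flips each bit of the one-hot label independently with probability $1/(1+e^{\varepsilon/2})$. It is $\varepsilon$-local, is non-interactive, and ignores the features. Its sets satisfy
$$\Delta=\gamma=\frac1{1+e^{\varepsilon/2}},\qquad\Lambda=1,\qquad\kappa=\tanh^2(\varepsilon/4)\ge\frac{\min\{1,\varepsilon^2\}}{17}.\tag{2}$$

### 3.2 RECOVERING THE LABELS

Fix a learner $\mathcal A$ with $n$ examples, an integer $T\ge2$, and $t\in(0,1/4]$. Let $N=Tn$. The server receives $m=2N$ pairs $(x_i,\Omega_i)$ and splits the first $N$ indices into blocks $I_1,\dots,I_T$ of size $n$. For a candidate labeling $u\in\mathcal Y^N$, write $Q_{u,j}=\mathcal A(\boldsymbol x_{I_j},u_{I_j})$.

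We first measure how well $u$ predicts itself. Draw $j$ uniformly, then draw $h\sim Q_{u,j}$ and $h'\sim Q_{u,j+1}$ independently, with block indices taken modulo $T$. Let $Z(u)\in\mathcal Y^N$ label the block $I_j$ by $h'$ and all other blocks by $h$. The *radius* of $u$ is
$$r(u)=\mathbb E\,d(Z(u),u),\tag{3}$$
where the features are held fixed.

Next we scan $\mathcal Y^N$ in order of nondecreasing radius, breaking ties lexicographically. We keep $u$ if its distance from every previously kept labeling exceeds $20r(u)$. The resulting net $\mathcal N$ depends only on the features. By construction:

- **(N1)** Distinct $u,v\in\mathcal N$ satisfy $d(u,v)>20\max\{r(u),r(v)\}$.
- **(N2)** Every $u\in\mathcal Y^N$ has a $v\in\mathcal N$ with $r(v)\le r(u)$ and $d(u,v)\le20r(u)$.

The server draws $\hat u\in\mathcal N$ according to
$$\Pr(\hat u=u)\ \propto\ \exp\Big(t\nu\sum_{i\le N}\mathbb I(u_i\in\Omega_i)\Big).\tag{4}$$

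### 3.3 SELECTING THE PREDICTIVE MODEL

The labels $\hat u$ may still contain mistakes, and $\mathcal A$ may fail when trained on them. We therefore use its output distribution only as a prior. The server picks a block $J$ uniformly and independently of everything else, and draws the predictive model from
$$\hat Q(dh)\ \propto\ \exp\Big(t\nu\sum_{i>N}\mathbb I(h(x_i)\in\Omega_i)\Big)\,Q_{\hat u,J}(dh).\tag{5}$$

---
**Algorithm 1** The learner $\mathcal B$

**Input:** A learner $\mathcal A$; parameters $\Delta,\gamma,t,T$; pairs $(x_i,\Omega_i)_{i\le2Tn}$.

1. Compute the radii by Eq. (3) and build the net $\mathcal N$.
2. Draw the labeling $\hat u$ by Eq. (4).
3. Draw a block $J$, and draw $h$ by Eq. (5).

**Output:** The predictive model $h$.

---

The algorithm does not need to know $\Lambda$, the law of the sets, or the error of $\mathcal A$. If $\mathcal A$ always outputs a member of some class, so does $\mathcal B$.

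## 4 THEORETICAL ANALYSIS

We first check that the label cost covers the usual forms of protection.

**Proposition 1**

*(a) An $\varepsilon$-central learner has label cost $\varepsilon$.*

*(b) If changing one label moves the transcript of a local protocol by at most $\omega$ in KL divergence, the learner has label cost $\omega$.*

*(c) An $\varepsilon$-local learner has label cost $\varepsilon\tanh(\varepsilon/2)\le\min\{\varepsilon,\varepsilon^2\}$.*

The proof is in A.1. By (b), adding Gaussian noise of variance $\sigma^2$ to each coordinate of the one-hot label has cost $1/\sigma^2$. Passing labels through a transition matrix has cost equal to the largest KL divergence between two rows. Our main result applies to all of these.

**Theorem 1** *Let $\mathcal A$ use $n$ examples and have label cost $\omega$. Let $t\in(0,1/4]$, and let $T\ge\max\{2,16\omega/(t\kappa)\}$ be an integer. For every $\mathcal D$ and all $(\Delta,\gamma)$-protective sets with imbalance $\Lambda$, Algorithm 1 with $2Tn$ examples satisfies*
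$$\mathrm{Err}_{\mathcal D}(\mathcal B)\le\frac{\Lambda}{1-t}\Big(1+\frac{834\,\omega}{t\kappa T}\Big)\mathrm{Err}_{\mathcal D}(\mathcal A).\tag{6}$$
*In particular, for $\eta\in(0,1]$, a sample of size $O\big(n+\omega n/(\eta^2\kappa)\big)$ suffices for*
$$\mathrm{Err}_{\mathcal D}(\mathcal B)\le(1+\eta)\,\Lambda\,\mathrm{Err}_{\mathcal D}(\mathcal A).$$

All implied constants in this paper are absolute. Say that $\mathcal B$ *$\eta$-matches* $\mathcal A$ if $\mathrm{Err}_{\mathcal D}(\mathcal B)\le(1+\eta)\mathrm{Err}_{\mathcal D}(\mathcal A)$ for every $\mathcal D$.

**Corollary 1** *Let $\varepsilon>0$ and $\eta\in(0,1]$. A learner with $n$ examples and label cost $\omega$ is $\eta$-matched by*

*(a) a learner that receives its labels only through $F_\varepsilon$ and uses $O\big(n+\frac{\omega n}{\eta^2\min\{1,\varepsilon^2\}}\big)$ examples;*

*(b) an $\varepsilon$-central learner that uses $O\big(n+\frac{\omega n}{\eta\min\{\eta,\varepsilon\}}\big)$ examples.*

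*In (a), the sample size is $O(\max\{1,\varepsilon\}\,n/\eta^2)$ if the given learner is $\varepsilon$-local, and $O(\max\{\varepsilon,1/\varepsilon\}\,n/\eta^2)$ if it is $\varepsilon$-central.*

**Corollary 2** *Let $\varepsilon,\eta\in(0,1]$. Consider $\varepsilon^2$-central learners, $\varepsilon$-local learners, and learners that receive labels only through $F_\varepsilon$. A learner of any of these kinds with $n$ examples is $\eta$-matched by a learner of each other kind with $O(n/\eta^2)$ examples.*

Theorem 1 also identifies label privacy with tolerance to unknown noise. Each learner in Corollary 2 yields one learner, with $O(n/\eta^2)$ examples, that handles all protective sets with the degrees in (2), at error factor $(1+\eta)\Lambda$. Conversely, a learner that handles all such sets becomes $\varepsilon$-local when it is run on $F_\varepsilon$.

We now explain why the error level drops out of the overhead. Suppose $\mathcal A$ has error $\alpha$ and $\Lambda=1$. We will show that $\hat u$ has $O(\alpha n)$ mistakes per block on average. By (1), the prior in (5) is then within divergence $O(\omega\alpha n)$ of the output of $\mathcal A$ on the true labels. Correcting the prior to accuracy $\eta\alpha$ takes about $1/(\eta^2\kappa\alpha)$ examples per unit of divergence, and the two factors of $\alpha$ cancel.

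The proof uses three lemmas. The first contains everything we need about the sets.

**Lemma 1** *Condition on the labeled sample. Fix an index set $I$ and labels $(l_i)_{i\in I}$, of which $k$ differ from the true labels. Let*
$$L=\nu\sum_{i\in I}\big(\mathbb I(y_i\in\Omega_i)-\mathbb I(l_i\in\Omega_i)\big).$$
*For $s\in[0,1]$,*
$$\mathbb EL\le\Lambda\kappa k,\qquad\mathbb Ee^{sL}\le e^{s(1+s)\Lambda\kappa k},\qquad\mathbb Ee^{-sL}\le\big(1-s(1-s)\kappa\big)^k .$$

The second lemma says that a small label cost makes the net sparse around each of its points, however many labels there are. Parts (ii) and (iii) are proportional to the radius, which is why Theorem 1 has no additive term.

**Lemma 2** *Fix the features and let $b=4\omega/T$. For every $v\in\mathcal N$ there is a probability distribution $\pi_v$ on $\mathcal N$ such that*

*(i) $\pi_v(u)\ge e^{-b\,d(u,v)}$ for all $u\in\mathcal N\setminus\{v\}$;*

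*(ii) $\sum_u\pi_v(u)\,d(u,v)\le2r(v)$;*

*(iii) $\log(1/\pi_v(v))\le b\,r(v)$.*

The third lemma bounds the mistakes of $\hat u$. It also bounds how much $\hat u$ can reveal about the second half of the sample. This is needed because the sets in the first half may depend on the second half.

**Lemma 3** *Assume the conditions of Theorem 1 and condition on the labeled sample. Let $y=(y_1,\dots,y_N)$, and let $v$ be the first net point satisfying (N2) for $y$. Then*
$$\mathbb E\,d(\hat u,y)\le182\Lambda\,r(y),\qquad\mathbb E\log\frac1{\pi_v(\hat u)}\le\frac{652\Lambda\omega}{T}\,r(y).$$

The lemmas are proved in A.2–A.4, the theorem in A.5, and the corollaries in A.6.

## 5 LOWER BOUNDS

Feature-dependent noise does help when the error must be matched closely.

**Theorem 2** *Let $\varepsilon,\varepsilon'>0$, $\eta\in(0,1/20]$ and $n\ge54/\min\{1,\varepsilon^2\}$. There are finite spaces $\mathcal X,\mathcal Y$ and a non-interactive, feature-dependent $\varepsilon$-local learner $\mathcal A$ with $n$ examples that has the following property. Let $W$ be any pure $\varepsilon'$-DP randomizer that sees only the label and is applied independently to each example. Every learner that $\eta$-matches $\mathcal A$ from $m$ pairs $(x_i,W(y_i))$ has*
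$$m>\frac{\min\{\varepsilon,\varepsilon^2\}\,n}{60000\,\eta^2\min\{1,\varepsilon'^2\}}.$$

Thus the term $\omega n/(\eta^2\kappa)$ in Theorem 1 is optimal for bit flipping at every budget. Taking $\varepsilon'=\varepsilon$ shows that the overhead $\max\{1,\varepsilon\}/\eta^2$ in Corollary 1 is optimal for every such feature-independent randomizer.

The next result concerns the other two restrictions of Theorem 1. Part (a) shows that the error factor $1/\mu$ for unknown mechanisms is within a factor two of the best possible. Part (b) shows that neither low response accuracy nor approximate DP can replace the label cost. Its logarithmic gap is of the kind found by Massart & Nédélec (2006).

**Proposition 2** *The following hold with two labels.*

*(a) Let $\Delta+\gamma<1$ and $0<C<(1+1/\mu)/2$. There is a $1$-local learner $\mathcal A$ such that no learner, with any number of examples, has error at most $C\,\mathrm{Err}_{\mathcal D}(\mathcal A)$ for all $\mathcal D$ and all $(\Delta,\gamma)$-protective sets.*

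*(b) Fix $\theta\in(0,1]$ and $\varepsilon>0$. Reveal each label with probability $\theta$ and erase it otherwise. This mechanism is $(0,\theta)$-DP, and a uniform label can be guessed from its response with accuracy only $(1+\theta)/2$. For infinitely many $n$, some learner using $n$ such responses can be $1$-matched through $F_\varepsilon$ only with at least a constant times $\theta n\log n/\varepsilon$ examples.*

The proofs are in A.7 and A.8.

## 6 CONCLUSION

When they hold on each example, the unreliability and ambiguity degrees are enough to reproduce the error of every pure label DP learner up to a constant factor. For a constant budget and a constant relative loss in error, feature dependence, interaction and a trusted curator together save only a constant factor in examples, whatever the number of labels. Any larger advantage must come from computation, from a finer comparison of errors, or from a weaker notion of privacy. It remains open which natural learners admit an efficient conversion.

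## REFERENCES

Anonymous. Protective label enhancement for label privacy. Manuscript under double-blind review, n.d.

A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. In *ITCS*, 2013a.

A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. In *APPROX-RANDOM*, 2013b.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. In *COLT*, 2011.

L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 12, 2011.

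C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. In *NeurIPS*, 2018.

Ú. Erlingsson, V. Pihur, and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. In *CCS*, 2014.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. In *NeurIPS*, 2021.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 40(3), 2011.

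L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1(1), 1973.

M. Malek Esmaeili, I. Mironov, K. Prasad, I. Shilov, and F. Tramèr. Antipodes of label differential privacy: PATE and ALIBI. In *NeurIPS*, 2021.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34(5), 2006.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 60(309), 1965.

P. Zhao, C. Ma, L. Shen, S. Wang, and R. Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309, 2025.

## A APPENDIX

### A.1 PROOF OF PROPOSITION 1

(a) Changing the labels one at a time bounds the likelihood ratio of $\mathcal A(\boldsymbol x,u)$ to $\mathcal A(\boldsymbol x,v)$ by $e^{\varepsilon d(u,v)}$.

(b) We use the standard factorization of transcripts (see, e.g., Joseph et al., 2019). Fix the features, and let $P_u$ be the law of the transcript $z$ under labels $u$. Group the conditional densities of the messages by their sender. With respect to a measure that does not depend on $u$, the density of $P_u$ is then $\prod_iq_i(z,u_i)$. Let $u^{(i)}$ be $u$ with its $i$-th entry replaced by $v_i$. Then
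$$\mathrm{KL}(P_u\|P_v)=\sum_{i:u_i\ne v_i}\mathbb E_{P_u}\log\frac{q_i(z,u_i)}{q_i(z,v_i)}=\sum_{i:u_i\ne v_i}\mathrm{KL}(P_u\|P_{u^{(i)}})\le\omega\,d(u,v).$$
Data processing gives (1).

(c) The ratio $dP_{u^{(i)}}/dP_u$ lies in $[e^{-\varepsilon},e^\varepsilon]$ and has mean $1$ under $P_u$. On this interval $-\log$ lies below its chord, whose value at $1$ is $\varepsilon\tanh(\varepsilon/2)$. Now apply (b). ∎

### A.2 PROOF OF LEMMA 1

Terms with $l_i=y_i$ vanish. For any other term, let $\xi=\mathbb I(y_i\in\Omega_i)-\mathbb I(l_i\in\Omega_i)$ and $\delta=\mathbb E_i\xi$. Definition 2 gives $\mu\le\delta\le\Lambda\mu$ and
$$\mathbb E_i\xi^2\le\Pr\nolimits_i(y_i\in\Omega_i)+\Pr\nolimits_i(l_i\in\Omega_i)\le\delta+2\gamma\le\delta\Big(1+\frac{2\gamma}{\mu}\Big)=\frac\delta\nu .$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_ie^{s\nu\xi}\le1+s(1+s)\nu\delta\le e^{s(1+s)\Lambda\kappa},\qquad\mathbb E_ie^{-s\nu\xi}\le1-s(1-s)\nu\delta\le1-s(1-s)\kappa .$$
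Also $\mathbb E_i\,\nu\xi\le\Lambda\kappa$. Apply these bounds successively, from the last index to the first. ∎

### A.3 PROOF OF LEMMA 2

The vector $Z(u)$ is a function of $(j,h,h')$, and each block is one of the two chosen blocks with probability $2/T$. The chain rule, data processing and (1) give
$$\mathrm{KL}\big(Z(u)\,\|\,Z(v)\big)\le\frac{2\omega}{T}\,d(u,v)=\frac b2\,d(u,v).\tag{7}$$

For $u\in\mathcal N$, let $B_u=\{w:d(w,u)\le10r(u)\}$. These balls are disjoint by (N1). Markov's inequality gives $\Pr(Z(u)\in B_u)\ge0.9$, and this also holds when $r(u)=0$. Define
$$\pi_v(u)=\Pr(Z(v)\in B_u)\quad\text{for }u\ne v,$$
and give the remaining mass to $v$. Then $\pi_v(v)\ge0.9$.

(i) Fix $u\ne v$. Let $p=\Pr(Z(u)\in B_u)\ge0.9$ and $q=\pi_v(u)\le0.1$. The binary divergence $\mathrm{kl}(p\|q)$ increases in $p$ for $p\ge q$, and the binary entropy of $0.9$ is below $0.33$. Hence (7) gives
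$$\frac b2\,d(u,v)\ge\mathrm{kl}(0.9\|q)\ge0.9\log\frac1q-0.33\ge\frac12\log\frac1q .$$
This proves (i). It also shows that
$$b\,d(u,v)\ge\log10\quad\text{for all }u\in\mathcal N\setminus\{v\}.\tag{8}$$

(ii) If $u\ne v$ and $w\in B_u$, then (N1) gives $d(w,v)\ge d(u,v)-10r(u)\ge d(u,v)/2$. The balls are disjoint, so
$$r(v)=\mathbb E\,d(Z(v),v)\ge\frac12\sum_{u\ne v}\pi_v(u)\,d(u,v).$$

(iii) By (8) and (ii), $1-\pi_v(v)\le2b\,r(v)/\log10$. Therefore
$$\log\frac1{\pi_v(v)}\le\frac{1-\pi_v(v)}{\pi_v(v)}\le\frac{2b\,r(v)}{0.9\log10}\le b\,r(v).\qquad∎$$

### A.4 PROOF OF LEMMA 3

Write $r=r(y)$, so that $r(v)\le r$ and $d(v,y)\le20r$. Let
$$L_1(u)=\nu\sum_{i\le N}\big(\mathbb I(y_i\in\Omega_i)-\mathbb I(u_i\in\Omega_i)\big).$$
The weights in (4) are proportional to $e^{-tL_1(u)}$. Keep only the term of $v$ in the normalizing sum. Then apply the Cauchy–Schwarz inequality and Lemma 1 with $s=2t\le1/2$:
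$$\begin{aligned}\Pr(\hat u=u)&\le\mathbb E\,e^{tL_1(v)-tL_1(u)}\le\big(\mathbb Ee^{2tL_1(v)}\big)^{1/2}\big(\mathbb Ee^{-2tL_1(u)}\big)^{1/2}\\&\le\exp\Big(t\kappa\Big[\tfrac32\Lambda\,d(v,y)-\tfrac12d(u,y)\Big]\Big)\\&\le\exp\Big(t\kappa\Big[40\Lambda r-\tfrac12d(u,v)\Big]\Big).\end{aligned}$$
The last step uses $d(u,y)\ge d(u,v)-d(v,y)$ and $\Lambda\ge1$.

Suppose $d(u,v)>160\Lambda r$. The assumption on $T$ gives $t\kappa/4\ge b$, so Lemma 2(i) yields
$$\Pr(\hat u=u)\le e^{-t\kappa\,d(u,v)/4}\le\pi_v(u).$$
By Lemma 2(ii),
$$\mathbb E\,d(\hat u,v)\le160\Lambda r+\sum_u\pi_v(u)\,d(u,v)\le162\Lambda r .$$
Adding $d(v,y)\le20r$ proves the first claim.

For the second, parts (i) and (iii) of Lemma 2 give $\log(1/\pi_v(u))\le b\,d(u,v)+br$ for every $u\in\mathcal N$. The expectation at $u=\hat u$ is at most $163\Lambda br=652\Lambda\omega r/T$. ∎

### A.5 PROOF OF THEOREM 1

Write $\mathrm{Err}=\mathrm{Err}_{\mathcal D}$ and $\alpha=\mathrm{Err}(\mathcal A)$. Let $D_1$ denote the first $N$ labeled examples, and let $y$ and $v$ be as in Lemma 3. The net $\mathcal N$, the distribution $\pi_v$ and all the $Q_{u,j}$ are functions of $D_1$. Each entry of $Z(y)$ is predicted by a classifier trained on $n$ other examples with their true labels. Hence
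$$\mathbb E\,r(y)=N\alpha.\tag{9}$$

For a classifier $h$, let
$$L_2(h)=\nu\sum_{i>N}\big(\mathbb I(y_i\in\Omega_i)-\mathbb I(h(x_i)\in\Omega_i)\big),$$
and put $\beta=t(1-t)\kappa N$. For fixed $h$, the number of mistakes on the second half is binomial with parameters $N$ and $\mathrm{Err}(h)$, and it is independent of $D_1$. Averaging Lemma 1 over the second half gives
$$\mathbb E[L_2(h)\mid D_1]\le\Lambda\kappa N\,\mathrm{Err}(h),\tag{10}$$
$$\mathbb E[e^{-tL_2(h)}\mid D_1]\le\big(1-t(1-t)\kappa\,\mathrm{Err}(h)\big)^N\le e^{-\beta\,\mathrm{Err}(h)}.\tag{11}$$

Define
$$G_{u,j}=\int e^{-tL_2(h)}\,Q_{u,j}(dh),\qquad H_{u,j}=\int e^{\beta\,\mathrm{Err}(h)-tL_2(h)}\,Q_{u,j}(dh).$$
By (5), $\hat Q$ has density $e^{-tL_2}/G_{\hat u,J}$ with respect to $Q_{\hat u,J}$. Jensen's inequality gives
$$\beta\int\mathrm{Err}\,d\hat Q\le\log\int e^{\beta\,\mathrm{Err}}\,d\hat Q=\log H_{\hat u,J}-\log G_{\hat u,J}.\tag{12}$$
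We bound the expectations of the two terms.

*The first term.* By (11) and Fubini's theorem, $\mathbb E[H_{u,j}\mid D_1]\le1$ for all $u$ and $j$. Moreover,
$$\log H_{\hat u,J}\le\log\sum_{u\in\mathcal N}\pi_v(u)H_{u,J}+\log\frac1{\pi_v(\hat u)} .$$
The sum has expectation at most $1$, so its logarithm has expectation at most $0$. Lemma 3 and (9) now give
$$\mathbb E\log H_{\hat u,J}\le\frac{652\Lambda\omega N\alpha}{T}.\tag{13}$$

*The second term.* Let $\rho=Q_{y,J}$, the output distribution of $\mathcal A$ on the true labels of block $J$. Changing measure to $\rho$ and applying Jensen's inequality gives
$$-\log G_{\hat u,J}\le t\int L_2\,d\rho+\mathrm{KL}(\rho\,\|\,Q_{\hat u,J}).$$
Since $\rho$ depends only on $D_1$ and $J$, (10) gives $\mathbb E\int L_2\,d\rho\le\Lambda\kappa N\alpha$. Since $J$ is uniform and independent of the sample and of $\hat u$, (1), Lemma 3 and (9) give
$$\mathbb E\,\mathrm{KL}(\rho\,\|\,Q_{\hat u,J})\le\frac\omega T\,\mathbb E\,d(\hat u,y)\le\frac{182\Lambda\omega N\alpha}{T}.$$

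Combining these bounds with (12) and (13),
$$t(1-t)\kappa N\,\mathrm{Err}(\mathcal B)\le t\Lambda\kappa N\alpha+\frac{834\Lambda\omega N\alpha}{T}.$$
This is (6).

Finally, let $\eta\in(0,1]$ and choose
$$0<t\le\frac\eta4,\qquad T=\max\Big\{2,\Big\lceil\frac{1668\,\omega}{\eta t\kappa}\Big\rceil\Big\}.\tag{14}$$
The condition on $T$ holds, and the factor in (6) is at most $\Lambda(1+\eta/3)(1+\eta/2)\le\Lambda(1+\eta)$. Taking $t=\eta/4$ gives the stated sample size. ∎

### A.6 PROOFS OF COROLLARIES 1 AND 2

Corollary 1(a) is Theorem 1 with the parameters in (2). The two special cases follow from Proposition 1.

For Corollary 1(b), the curator runs Algorithm 1 on $\Omega_i=\{y_i\}$, so that $\Delta=\gamma=0$ and $\nu=\kappa=\Lambda=1$. Take $t=\min\{\eta/4,\varepsilon/2\}$ and $T$ as in (14). Theorem 1 gives the error and the sample size.

It remains to check privacy. The net does not depend on the labels. Changing a label in the first half changes each weight in (4) by a factor of at most $e^t$, and hence each probability by a factor of at most $e^{2t}$. The output depends on that label only through $\hat u$. Changing a label in the second half leaves the law of $(\hat u,J)$ unchanged, and changes the density in (5) by a factor of at most $e^{2t}$. Thus the learner is $\varepsilon$-central.

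For Corollary 2, all three kinds of learner have label cost $\varepsilon^2$ by Proposition 1. Corollary 1(a) gives a learner of the third kind, which is also of the second kind. Corollary 1(b) with budget $\varepsilon^2$ gives one of the first kind, and its sample size is $O(n/\eta^2)$ because $\varepsilon^2/\min\{\eta,\varepsilon^2\}\le1/\eta$. ∎

### A.7 PROOF OF THEOREM 2

Put $a=\min\{1,\varepsilon\}$, $a'=\min\{1,\varepsilon'\}$ and
$$k=\max\{1,\lfloor\varepsilon\rfloor\},\qquad R=2^k,\qquad p=\frac{27}{na^2}\le\frac12,\qquad\tau=5\eta\le\frac14 .$$
Note that $ka^2\ge\min\{\varepsilon,\varepsilon^2\}/2$. Choose the number of labels $c$ to be a multiple of $R$ so large that
$$\frac Rc\le\frac\eta4,\qquad\frac Rc\,(e^{\varepsilon'}-1)^2\le\frac{\eta^2a'^2}{k}.\tag{15}$$

**The distributions.** For a secret $s\in\{0,1\}^k$, the distribution $\mathcal D_s$ has three kinds of instance.

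- With probability $p$, the instance is a *key*: a uniformly random map $\sigma:\mathcal Y\to\{0,1\}^k$ whose fibers all have size $c/R$. Its label is uniform on $\sigma^{-1}(s)$.
- For each $j\le k$, the instance is the *bit point* $j$ with probability $p/k$. Its label is $1+s_j$ with probability $1/2+\tau$, and $2-s_j$ otherwise.
- With the remaining probability, the instance is a dummy point with label $1$.

The distribution of the features does not depend on $s$.

**The feature-dependent learner.** A client with a key reports $\sigma(y)$ through $R$-ary randomized response with budget $\varepsilon$. Other clients send nothing. The server estimates each $s_j$ by a majority vote $\hat s_j$. It predicts $1+\hat s_j$ at bit point $j$ and predicts $1$ elsewhere.

The odds that a given bit of a report is correct are $1+2(e^\varepsilon-1)/R$. This equals $e^\varepsilon$ if $\varepsilon<1$. If $\varepsilon\ge1$, it is at least $1+2(e^\varepsilon-1)/2^\varepsilon\ge e$. So the odds are always at least $e^a$. The Chernoff bound, with ties counted as failures, gives
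$$\Pr(\hat s_j\ne s_j)\le\Big(1-p+\frac p{\cosh(a/2)}\Big)^n\le e^{-npa^2/9}=e^{-3}.$$
For every $s$, therefore,
$$\mathrm{Err}_{\mathcal D_s}(\mathcal A)\le p+p\big(\tfrac12-\tau+2\tau e^{-3}\big)\le p\big(\tfrac32-4.5\eta\big).\tag{16}$$

**Feature-independent randomizers.** Write $W(z\mid l)$ for the density of the response, and let $w(z)=\min_lW(z\mid l)$. Then $\int w\le1$ and $w(z)\le W(z\mid l)\le e^{\varepsilon'}w(z)$. Let $s$ and $s'$ differ only in bit $j$. We bound the divergence between the two laws of one observation, using $\mathrm{KL}\le\chi^2$.

At a key, the two response densities at $z$ are averages of $W(z\mid\cdot)$ over two fibers of $\sigma$. Each fiber is a uniformly random subset of size $c/R$. As functions of $\sigma$, the two averages thus have the same mean, and each has variance at most $\frac R{4c}(e^{\varepsilon'}-1)^2w(z)^2$. Their expected squared difference is at most four times this bound. Both are at least $w(z)$. By (15), the expected divergence at a key is at most $\eta^2a'^2/k$.

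At bit point $j$, the response densities differ by at most $2\tau(e^{\varepsilon'}-1)w(z)$. For $\varepsilon'\le1$, the divergence is thus at most $12\tau^2\varepsilon'^2$. For any $\varepsilon'$, data processing bounds it by $4\tau^2/(1/4-\tau^2)\le22\tau^2$. In all cases it is at most $550\eta^2a'^2$.

Other instances contribute nothing. The divergence between the laws of $m$ observations is therefore at most $551\,mp\,\eta^2a'^2/k$. Suppose $m$ is at most the bound in the theorem. Then this divergence is below $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

Now take $s$ uniformly at random. At each bit point $j$, any learner $\mathcal B$ fails to predict $1+s_j$ with probability at least $1/4$. At a key, every prediction is wrong with probability at least $1-R/c$. Hence
$$\mathbb E_s\,\mathrm{Err}_{\mathcal D_s}(\mathcal B)\ge p\Big(1-\frac\eta4\Big)+p\Big(\frac12-\tau+\frac\tau2\Big)=p\big(\tfrac32-2.75\eta\big).$$
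By (16), $(1+\eta)\mathrm{Err}_{\mathcal D_s}(\mathcal A)\le p(\frac32-3\eta)$ for every $s$. So $\mathcal B$ does not $\eta$-match $\mathcal A$. ∎

### A.8 PROOF OF PROPOSITION 2

(a) Let $\mathcal X$ be a single point and $q=\mu/(1+\mu)\le1/2$. For $s\in\{1,2\}$, let the label under $\mathcal D_s$ equal $s$ with probability $1-q$. If $y\ne s$, release $\{y\}$. If $y=s$, include $y$ with probability $1-\Delta$, and independently include the other label with probability $\gamma$. These sets are $(\Delta,\gamma)$-protective.

The probabilities of the two singleton sets differ by $(1-q)\mu-q=0$. Hence the law of the released set does not depend on $s$. The errors of any learner under $\mathcal D_1$ and $\mathcal D_2$ therefore sum to $1$, and one of them is at least $1/2$.

On the other hand, randomized response with budget $1$ followed by a majority vote has error tending to $q$ on both distributions as $n\to\infty$. Since $Cq<1/2$, this learner has the stated property for large $n$.

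(b) Let the features be uniform on $\{1,\dots,M\}$. Under $\mathcal D_j$, the point $j$ has label $2$ and all other points have label $1$. Let $\mathcal A$ use $n=\lceil3M/\theta\rceil$ responses and predict $2$ exactly where that label was revealed. Its error is
$$\frac1M\Big(1-\frac\theta M\Big)^n\le\frac{0.05}M .$$

A learner that $1$-matches $\mathcal A$ has error at most $0.1/M$ on each $\mathcal D_j$. Every classifier other than the true labeling has error at least $1/M$. So the learner identifies $j$ with probability at least $0.9$.

The law of $m$ observations through $F_\varepsilon$ under $\mathcal D_j$ has divergence at most $m\varepsilon/M$ from their law when all labels are $1$. This bounds the mutual information with a uniformly random $j$. Fano's inequality gives
$$\frac{m\varepsilon}M\ge0.9\log M-\log2 .$$
Letting $M\to\infty$ proves the claim. ∎
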